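# Spatially Blocked Cross-Validation Undersmooths Laplacian-Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Meng and Tian tune their spatially varying coefficient quantile regression by deleting spatial blocks, rebuilding the graph, and scoring the held-out check loss. We ask which smoothing level this rule selects, and answer for one varying coefficient on a periodic planar lattice cut into a fixed number of strips. A well-chosen penalty gives mean squared error at most $n^{-2/3}$, up to logarithms. Under a sign condition, which holds for every smooth coefficient that varies across the strips once there are enough strips, the cross-validated fit has error at least $n^{-1/3}$, up to logarithms, at every quantile level. For median regression with symmetric errors we obtain more. If held-out sites copy their nearest training site, the exponent $1/3$ is exact. If they are filled in by the conditional mean of the method's own Gaussian Markov random field prior, the selected penalty stays bounded and random as $n\to\infty$, and the tuned estimator is inconsistent. The proofs rest on a localization estimate for the unsmoothed check loss that allows Cauchy errors.

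**Highlights**

- Blocked cross-validation sees the fit only along the edges of the blocks, where smoothing bias is of first order in the bandwidth.
- Under harmonic prediction at the median, the cross-validation curve is asymptotically Gaussian noise, which the signal only rescales.
- The influence of an observation on the fit decays exponentially, because interpolated observations act as traps for a random walk.

## 1. Introduction

Holding out contiguous regions is a standard way to keep spatial dependence from flattering a model [2]. It also turns validation into extrapolation, and the resulting pessimism has been debated on empirical grounds [3, 4]. The theory we know of concerns the estimation of prediction risk. Burt, Shen and Broderick [5] study the consistency of spatial validation estimators, and [6] compares random and blocked folds in a minimax framework. For bandwidth choice, it is known that deleting a few neighbors [7] or predicting from one side [8] changes the target of cross-validation. In those schemes the prediction point remains within the reach of the smoothing window. A block of fixed area is much wider than the window of any consistent smoother.

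Graph penalties are a natural setting for the tuning question. Laplacian smoothing with least squares is minimax optimal over first-order Sobolev classes in low dimension [9], and graph penalties have been combined with the check loss in [10]. Hou, Meng and Tian [1] use a Laplacian penalty for spatially varying quantile coefficients. They choose it by blocked cross-validation, with the graph built from the training folds only, while their asymptotic analysis treats it as deterministic. This leaves a basic question: **how much smoothing does their rule choose?**

In this paper we show that it typically chooses far too little. On the scale where $\lambda\approx n^{2/3}$ balances bias and variance, the rule selects $\lambda\le n^{1/3+o(1)}$. In the setting that looks most favorable, with independent symmetric errors, the median, and harmonic prediction, it selects $\lambda=O_p(1)$. Blocking is meant to prevent overfitting, yet here it produces a fit whose variance never vanishes. We know of no earlier theorem that identifies the smoothing level selected by spatial blocks of fixed size.

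The proof must control the fit at bounded $\lambda$, where no Bahadur linearization is available. Quantile smoothers interpolate some of the observations [11]. We prove that a connected set $A$ of sites avoids the interpolated ones with probability at most $Ce^{-c|A|/\lambda}$. Passing from such a bound to exponential decay through a killed random walk is an idea from the theory of pinned Gaussian fields [12, 13]. Those papers treat Gibbs measures, whereas our field is the minimizer of a random convex function. Its avoidance bound comes from a different argument, based on disjointness of sign patterns (Lemma 3).

Section 2 gives the model and Section 3 the tuning rule. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Model

### 2.1. Data and Graph

The sites form the lattice torus $\mathbb T=(\mathbb Z/m\mathbb Z)^2$, with $n=m^2$. Site $i$ has location $u_i=i/m$ in the unit torus and is joined to its four neighbors. We observe
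$$
Y_i=X_i\beta(u_i)+\varepsilon_i,\qquad i\in\mathbb T,
$$
where $\varepsilon_i$ has $\tau$-quantile zero for a fixed $\tau\in(0,1)$.

### 2.2. The Penalized Fit

For a connected set $V\subset\mathbb T$, let $L$ be the combinatorial Laplacian of the induced graph. With $\rho_\tau(x)=x(\tau-1\{x<0\})$, the fit on $V$ is
$$
\hat f\in\arg\min_{f\in\mathbb R^V}\ \sum_{i\in V}\rho_\tau(Y_i-X_if_i)+\frac\lambda2 f^\top Lf. \tag{1}
$$
Minimizers differ by constants, and we take the largest. For $V=\mathbb T$, put
$$
\operatorname{MSE}(\lambda)=n^{-1}\sum_i\{\hat f_i-\beta(u_i)\}^2 .
$$

This is the estimator of [1] with one varying coefficient and the group penalty switched off, as in their purely smooth pilot fit. Their global level and deviation are the mean of $f$ and the remainder. We regard deleted edges as loops, so all degrees stay equal to four. Their normalized Laplacian is then $L/4$, and their $\lambda_2$ equals $2\lambda$.

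## 3. Tuning by Spatial Blocks

Fix $K\ge2$ and let $m$ be a multiple of $K$. Cut the first coordinate into $K$ equal intervals, which gives strips $B_1,\dots,B_K$. Let $\hat f^{(k)}$ be the fit on the cylinder $\mathbb T\setminus B_k$. The two lines of training sites adjacent to $B_k$ are its *boundary rows*.

The fit has no values on $B_k$, and [1] does not specify how to supply them. We study two natural rules, both given by a stochastic matrix $T$ acting on the boundary rows.

- **Nearest-site rule.** Copy the value at the nearest training site, breaking ties toward a fixed side.
- **Harmonic rule.** Use the discrete harmonic extension [14]. This is the conditional mean under the Gaussian Markov random field prior by which [1] interprets the penalty.

Define
$$
\operatorname{CV}(\lambda)=\frac1n\sum_{k=1}^K\sum_{i\in B_k}\rho_\tau\{Y_i-X_i(T\hat f^{(k)})_i\},
$$
and let $\hat\lambda$ minimize it over a grid $\mathcal G=\{1,2,4,\dots,N\}$. Let $\operatorname{CV}_0$ be the same expression with the true coefficient in place of $\hat f^{(k)}$. It does not depend on $\lambda$.

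One number governs the effect of smoothing on this score. Put
$$
\Psi(z)=\mathrm E\{\rho_\tau(\varepsilon-Xz)-\rho_\tau(\varepsilon)\},\qquad \kappa=\Psi''(0).
$$
Let $\mathcal T$ be the continuum version of $T$ on a strip, and let $\partial_\nu$ be the normal derivative pointing out of that strip. Define
$$
a=\sum_{k=1}^K\int_{B_k}\Psi'(\mathcal T\beta-\beta)\;\mathcal T(\partial_\nu\beta)\,du. \tag{2}
$$
Smoothing moves each boundary value toward values deeper inside the training region. The condition $a>0$ says that this makes extrapolation worse.

## 4. Asymptotic Theory

**Assumption 1 (Covariates and errors).** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $X_i$ is independent of $\varepsilon_i$, and $|X_i|$ is bounded away from zero and infinity. The error has a strictly positive Lipschitz density $g$ with finite Fisher information, and $\mathrm E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$.

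**Assumption 2 (Signal and grid).** The function $\beta$ is $C^5$ on the unit torus. For some fixed $\zeta\in(0,1/3)$, the largest candidate satisfies $n^{2/3}\le N\le n^{1-\zeta}$.

Gaussian, Laplace, Student, contaminated normal and Cauchy errors all qualify. We speak of the *symmetric case* when $\tau=1/2$ and $g$ is even. Both assumptions are in force throughout.

### Undersmoothing at every quantile level

**Theorem 1.** The following hold for either prediction rule.

1. Some $\lambda\in\mathcal G$ has $\mathrm E\operatorname{MSE}(\lambda)\le Cn^{-2/3}\log^5n$.
2. If $a>0$, then with probability tending to one,
$$
\hat\lambda\le n^{1/3}\log^9n\qquad\text{and}\qquad \operatorname{MSE}(\hat\lambda)\ge n^{-1/3}\log^{-11}n. \tag{3}
$$
3. If $a<0$, then with probability tending to one, either (3) holds or $\hat\lambda=N$.

So when $a\neq0$, the rule either undersmooths by a power of $n$ or returns the largest candidate offered. The positive sign is the typical one.

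**Proposition 1 (Sign of $a$).** As $K\to\infty$,
$$
\begin{aligned}
a&=\frac{\kappa}{4K}\int(\partial_1\beta)^2+O(K^{-2})&&\text{(nearest-site rule)},\\
a&=\frac{7\kappa}{180K^3}\int|\nabla\partial_1\beta|^2+O(K^{-4})&&\text{(harmonic rule)}.
\end{aligned}
$$
Hence $a>0$ for all sufficiently large $K$, unless $\beta$ does not depend on its first coordinate.

### The selected penalty at the median

**Theorem 2 (Nearest-site rule).** In the symmetric case with $a>0$,
$$
\hat\lambda=n^{1/3+o_p(1)},\qquad \operatorname{MSE}(\hat\lambda)=n^{-1/3+o_p(1)}.
$$

**Theorem 3 (Harmonic rule).** In the symmetric case with $a>0$, the following hold.

1. $\hat\lambda=O_p(1)$ and $1/\operatorname{MSE}(\hat\lambda)=O_p(1)$. In particular, the tuned estimator is inconsistent.
2. For every fixed $\Lambda\in\{1,2,4,\dots\}$, $\ \liminf_n\Pr(\hat\lambda>\Lambda)\ge1/(2\Lambda)$. Thus every subsequential limit law of $\hat\lambda$ has unbounded support.
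3. There are covariance arrays $\Gamma_n$, uniformly bounded and not depending on $\beta$, and a constant $\sigma>0$ with the following property. Along every subsequence on which $\Gamma_n\to\Gamma$ entrywise, the finite-dimensional distributions of
$$
\lambda\longmapsto n^{1/4}\{\operatorname{CV}(\lambda)-\operatorname{CV}_0\}
$$
converge to $\mathcal N(0,\sigma^2\Gamma)$.

**Remark.** The proofs split $\operatorname{CV}(\lambda)-\operatorname{CV}_0$ into three main parts:

- a drift of order $a\sqrt{\lambda/n}$;
- a centered fluctuation of order roughly $(n\lambda)^{-1/4}$;
- a cost for the variance of the predictions.

Under the nearest-site rule the variance cost is about $1/\lambda$, and it balances the drift at $\lambda\approx n^{1/3}$. Harmonic prediction averages the noise along a whole boundary row, so the variance cost becomes negligible. The minimum is then decided by the fluctuation, which is largest at bounded $\lambda$.

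## 5. Discussion

Blocked cross-validation scores an extrapolation from the edges of the training region, while the final fit is an interpolation. Our results show that this mismatch changes the rate of convergence and can destroy consistency. Theorems 2 and 3 together show that a prediction rule with less variance can make the selected fit worse, since it hides the cost of undersmoothing.

The scope is limited in several ways. We treat one coefficient, a regular lattice, strips, and a fixed number of folds, and the constants depend on $K$. We do not treat $a=0$, joint tuning of the group penalty, or renormalization of the degrees at the cut. The errors are independent, as in the simulations of [1], so the results do not measure what blocking gains under correlated errors. We prove tightness and nondegeneracy of $\hat\lambda$ in Theorem 3, but not uniqueness of its limit law. No simulations are reported.

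A natural next question is how fast the blocks must shrink for the selected fit to recover the oracle rate.

## Appendix A. Proofs of Theorems

Throughout, $V$ is the torus or a training cylinder, and $d$ is the $\ell^\infty$ distance within $V$, not measured across a deleted strip. Bounds are uniform in $1\le\lambda\le n^{1-\zeta}$ for large $n$. Constants $c,C$ and those implied by $\lesssim$ may depend on the model, $K$, $\zeta$, and the order $q$ of a moment. Put
$$
\ell=\log(e\lambda),\qquad r=\lceil\sqrt{\lambda\ell}\,\rceil .
$$
By Assumption 1, $\Psi'(0)=0$, $\Psi'$ is bounded, and $\Psi''(z)=\mathrm E\{X^2g(Xz)\}$ is positive, bounded and Lipschitz.

Let $y_i=Y_i/X_i$. The loss at site $i$, as a function of the fitted value $x$, is
$$
\phi_i(x)=\omega_i^+(y_i-x)_++\omega_i^-(x-y_i)_+ .
$$
The weights depend only on $X_i$ and lie in a fixed interval $[\omega_0,\omega_1]\subset(0,\infty)$. Optimality in (1) means that $s_i:=\lambda(L\hat f)_i$ satisfies
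$$
s_i=\omega_i^+\ \text{ if }y_i>\hat f_i,\qquad s_i=-\omega_i^-\ \text{ if }y_i<\hat f_i,\qquad s_i\in[-\omega_i^-,\omega_i^+]\ \text{ always}. \tag{A.1}
$$
Call $\mathcal P=\{i:\hat f_i=y_i\}$ the *pinned set*. It is nonempty, since otherwise $\hat f+t\mathbf 1$ would be a minimizer for small $t>0$. Let $\pi(b,j)$ be the probability that simple random walk on $V$, started at $b$, first meets $\mathcal P$ at $j$.

### Deterministic properties

**Lemma 1.**

(a) Adding nonincreasing functions to the site losses can only raise the largest minimizer. In particular, $\hat f$ is nondecreasing and 1-Lipschitz in $y$ for the supremum norm.

(b) Along an affine path $y(t)$, we have $\hat f_b'(t)=\sum_j\pi(b,j)y_j'(t)$ for almost every $t$.

(c) Suppose two objectives with convex site losses agree, up to a constant, near the largest minimizer of one. Then that point is also the largest minimizer of the other.

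*Proof.* (a) This is the usual lattice comparison [15]. The form $\mathcal E(f)=f^\top Lf$ satisfies $\mathcal E(f\vee h)+\mathcal E(f\wedge h)\le\mathcal E(f)+\mathcal E(h)$. So if $f$ minimizes the old objective and $h$ the new one, then $f\vee h$ also minimizes the new one. Raising $y_i$ adds a nonincreasing function to $\phi_i$. Adding a constant to $y$ adds it to $\hat f$, which gives the Lipschitz bound.

(b) Off $\mathcal P$, (A.1) shows that $L\hat f$ is locally constant in $t$, so $\hat f'$ is harmonic there. The Lipschitz function $\hat f_j-y_j$ has zero derivative almost everywhere on its zero set, so $\hat f'=y'$ on $\mathcal P$.

(c) Local minima of convex functions are global, and each set of minimizers is an interval in the direction $\mathbf 1$. ∎

### Pinned sites and localization

In Lemmas 2–4 we condition on the covariates and allow $\beta$ to be replaced by $t\beta$, with $t\in[0,1]$. In Lemmas 2 and 3 and in (A.3), one *exceptional site* $i_0$ may also be given the loss $\omega_1|y-x|$, with $y\in\mathbb R$ arbitrary. The constants do not depend on these choices.

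**Lemma 2.** We have $\|\hat f_b\|_q\le C$ for every $q$. There is a constant $M$ such that, for every connected $A\subset V$,
$$
\Pr\big(|\hat f|>M\text{ on at least half of }A\big)\le Ce^{-|A|}.
$$

*Proof.* Let $\mathcal C$ be a component of $\{\hat f>t\}$. Summing $L\hat f$ over $\mathcal C$ leaves only edges that exit $\mathcal C$, so $\sum_{\mathcal C}s_j\ge0$. By (A.1), at least a fraction $\theta=\omega_0/(\omega_0+\omega_1)$ of the sites of $\mathcal C$ have $y_j>t$. The analogous statement holds for components of $\{\hat f<-t\}$.

At ordinary sites, $\Pr(|y_j|>t)\le p_t:=Ct^{-\alpha}$. A given site lies in at most $(4e)^h$ connected sets of size $h$. Hence, for large $t$, the component containing $b$ satisfies
$$
\Pr(|\mathcal C|\ge h_0)\le\sum_{h\ge h_0}(8e)^hp_t^{\theta h-1}.
$$
Summing (A.1) over the upper level sets within $\mathcal C$ shows that $\hat f$ drops by at most $\omega_1|\mathcal C|$ along any edge starting in $\mathcal C$. So $|\mathcal C|<h_0$ implies $\hat f_b\le t+\omega_1h_0^2$. Taking $h_0$ to be a large constant, and treating the lower tail in the same way, proves the moment bound.

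For the second claim, enlarge $A$ by all components of $\{\hat f>M\}$ and $\{\hat f<-M\}$ that meet it. On the event in question, this gives a connected set $U\supset A$ with $|y_j|>M$ at $\theta|U|/2$ or more of its sites. The probability is at most $\sum_{h\ge|A|}(8e)^hp_M^{\theta h/2-1}$. Choose $M$ large. ∎

**Lemma 3 (Avoidance bound).** For every connected $A\subset V$,
$$
\Pr\big(\text{no ordinary site of }A\text{ is pinned}\big)\le Ce^{-c|A|/\lambda}.
$$

*Proof.* Put $A'=A\setminus\{i_0\}$ and condition on the data outside $A'$. For $\xi\in\{+,-\}^{A'}$, set $s_j^\xi=\xi_j\omega_j^{\xi_j}$. Let $f^\xi$ be the largest minimizer after the losses on $A'$ are replaced by the linear functions $-s_j^\xi x$. Discard the patterns for which it does not exist.

The vector $f^\xi$ does not depend on $(y_j)_{j\in A'}$. By Lemma 1(c), the event to be bounded is the union of
$$
E_\xi=\{\xi_j(y_j-f_j^\xi)>0\text{ for all }j\in A'\},
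$$
and $\hat f=f^\xi$ on $E_\xi$.

Take $\xi\ne\xi'$ and put $w=f^\xi-f^{\xi'}$. On $A'$ we have $\lambda Lw=s^\xi-s^{\xi'}$. Off $A'$, convexity of the losses gives $w_j(Lw)_j\le0$. Since $\|L\|\le8$,
$$
\sum_{j\in A'}(s_j^\xi-s_j^{\xi'})w_j\ \ge\ \lambda w^\top Lw\ \ge\ \frac{\|s^\xi-s^{\xi'}\|^2}{8\lambda}. \tag{A.2}
$$

Let $\eta=\omega_0/(8\lambda)$, and enlarge the events to
$$
E_\xi'=\{\xi_j(y_j-f_j^\xi)>-\eta\text{ for all }j\in A'\}.
$$
These events are still pairwise disjoint. Indeed, on $E'_\xi\cap E'_{\xi'}$ we have $\xi_jw_j<2\eta$ wherever the patterns differ, and there $|s_j^\xi-s_j^{\xi'}|\ge2\omega_0$. The left side of (A.2) would then be strictly smaller than the right side.

The $y_j$ are independent, with densities bounded below on compact sets. So each $j\in A'$ with $|f_j^\xi|\le M$ contributes a factor of at least $1+c/\lambda$ to the ratio $\Pr(E_\xi')/\Pr(E_\xi)$, and every other $j$ contributes at least one. Since $\sum_\xi\Pr(E_\xi')\le1$, the patterns with at least $|A|/2-1$ such sites have total probability at most $(1+c/\lambda)^{1-|A|/2}$. Lemma 2 bounds the remaining patterns. ∎

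Let $f^{i,\pm}$ be the fit when the loss at $i$ is replaced by $\mp\omega_1x$. By Lemma 1(a), $f^{i,-}\le\hat f\le f^{i,+}$ whatever the observation at $i$. Define
$$
\Delta_{ib}=f_b^{i,+}-f_b^{i,-},\qquad I_i=[f_i^{i,-},f_i^{i,+}].
$$
Neither depends on $(X_i,\varepsilon_i)$. Resampling that pair changes $\hat f_b$ by at most $\Delta_{ib}$.

**Lemma 4 (Localization).** For all $D\ge0$ and $q\ge1$,
$$
\mathrm E\sum_{j:\,d(b,j)>D}\pi(b,j)\le Ce^{-cD/r}, \tag{A.3}
$$
$$
\|\Delta_{ib}\|_q\le C\frac\ell\lambda\exp\Big\{-\frac{c\,d(i,b)}{r\ell}\Big\}. \tag{A.4}
$$

*Proof.* Let $A$ be the range of the walk before its distance from $b$ exceeds $D$. This set is connected and independent of the data. By Lemma 3, the left side of (A.3) is at most $C\,\mathrm Ee^{-c|A|/\lambda}$.

In $t=\lfloor cr^2\rfloor$ steps, a walk on $\mathbb Z^2$ stays within distance $r$ with probability at least $3/4$. The expected number of pairs of times at which it occupies the same site is $O\{(t+1)\log(t+2)\}$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1/2$ it therefore visits $cr^2/\log(r+1)\ge c'\lambda$ sites before leaving that square.

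The walk on $V$, with loops at the boundary, is a periodized and reflected walk on $\mathbb Z^2$. The folding map does not increase distances and is at most two-to-one on such squares, so the same estimate holds on $V$. Apply it at the first visits to distances $0,3r,6r,\dots$ from $b$. The resulting pieces of the path lie in disjoint annuli. The strong Markov property gives (A.3).

For (A.4), let $f^{i,y}$ be the fit with exceptional loss $\omega_1|y-x|$ at $i$, and write $\pi^y$ for its hitting probabilities. By Lemma 1(c), site $i$ is pinned exactly when $y\in I_i$, and $f^{i,y}=f^{i,\pm}$ on the two sides of this interval. Hence Lemmas 1(b) and 2 give
$$
\Delta_{ib}=\int_{I_i}\pi^y(b,i)\,dy,\qquad
\Pr(y\in I_i)\le\Pr(|f_i^{i,y}|\ge|y|)\le C_h(1+|y|)^{-h}
$$
for every $h$. Minkowski's inequality, Cauchy–Schwarz and (A.3) now give $\|\Delta_{ib}\|_q\le Ce^{-c\,d(i,b)/r}$.

Also $\Delta_{ib}\le|I_i|$. As $y$ crosses $I_i$, the quantity $s_i(y)$ stays in $[-\omega_1,\omega_1]$. By Lemma 1(b), its derivative is $\lambda$ times the effective conductance between $i$ and $\mathcal P\setminus\{i\}$. The effective resistance between grid sites at distance $d$ is $O(\log(2+d))$ [16]. Thus $s_i'(y)\ge c\lambda/\ell$ whenever another pinned site lies within distance $\lambda$ of $i$, and those values of $y$ have total length at most $C\ell/\lambda$.

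For fixed $y$, Lemma 3 bounds the probability that no such site exists by $C\exp\{-c\min(\lambda,n/\lambda)\}$. This is smaller than any fixed power of $1/\lambda$, up to a constant. Integrating as before gives $\||I_i|\|_q\le C\ell/\lambda$. The minimum of our two bounds implies (A.4). ∎

For functions $U,U'$ of independent variables, let $D_i$ denote the change caused by resampling the $i$th variable. The martingale proof of the Efron–Stein inequality [17] gives
$$
|\operatorname{Cov}(U,U')|\le\sum_i\|D_iU\|_2\|D_iU'\|_2. \tag{A.5}
$$
By (A.4), the sum of $\|\Delta_{ib}\|_q$ over either index is $O(\ell^4)$. Its sum over $b$ in one row is $O(\ell^3\lambda^{-1/2})$. Writing $\ell'=\log(e\lambda')$, we obtain
$$
\operatorname{Var}\hat f_b\lesssim\frac{\ell^5}{\lambda},\qquad
\sum_{b'\in\text{row}}\big|\operatorname{Cov}\{\hat f_b(\lambda),\hat f_{b'}(\lambda')\}\big|\lesssim\frac{\ell^4\ell'^3}{\sqrt{\lambda'}}. \tag{A.6}
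$$
These bounds also hold for Lipschitz functions of the fitted values.

### Bias and variance of the fit

Let $v_b=\hat f_b-\beta(u_b)$, and let $f^0$ be the fit computed from the same noise with $\beta=0$. Put $\vartheta_\lambda=\ell^6/\lambda+\lambda\ell/n$. Let $H_\lambda>0$ solve $H_\lambda(H_\lambda+1)=\lambda/\kappa$. Then $H_\lambda\asymp\sqrt\lambda$ and $H_{\lambda/2}\le H_\lambda/\sqrt2$.

**Lemma 5.**

(a) $\|v_b-f_b^0\|_q\lesssim r/m$ and $\mathrm Ev_b^2\lesssim\vartheta_\lambda$.

(b) On the torus, $|\mathrm Ev_b|\lesssim\vartheta_\lambda$. On a boundary row of a cylinder,
$$
\mathrm Ev_b=\frac{H_\lambda}{m}\,\partial_\nu\beta(u_b)+O(\vartheta_\lambda).
$$

(c) In the symmetric case, $|\mathrm E(f_b^0\mid X)|\lesssim e^{-cn/\lambda}$. Consequently $|\mathrm Ev_b|\lesssim r/m$.

*Proof.* (a) Replace $\beta$ by $t\beta$ and integrate over $t\in[0,1]$. By Lemma 1(b), $v_b-f_b^0$ is the integral of $\sum_j\pi(b,j)\{\beta(u_j)-\beta(u_b)\}$. The first bound follows from (A.3).

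Condition on all observations except the $i$th, and let $x_i$ be the left endpoint of $I_i$. Unless $y_i\in I_i$, (A.1) gives $s_i=X_i(\tau-1\{Y_i<X_ix_i\})$. The exception has conditional probability $O(|I_i|)$, and $|\hat f_i-x_i|\le|I_i|$. Therefore
$$
\lambda(L\,\mathrm E\hat f)_i=-\mathrm E\Psi'(v_i)+O(\ell/\lambda). \tag{A.7}
$$
Apply this with $\beta=0$ at a site where $\mathrm Ef_i^0$ is largest. The left side is nonnegative there, so (A.6) gives $\Psi'(\mathrm Ef_i^0)\le C\ell^3/\sqrt\lambda$. The mean is bounded by Lemma 2, and $\Psi''$ is bounded below on compact sets. Arguing in the same way at a minimum, we get $|\mathrm Ef_i^0|\lesssim\ell^3/\sqrt\lambda$ at all sites. With (A.6) and the first bound, this proves $\mathrm Ev_b^2\lesssim\vartheta_\lambda$.

(b) With $\mu=\mathrm Ev$, equation (A.7) becomes
$$
(\lambda L+\kappa)\mu=-\lambda L\beta+O(\vartheta_\lambda).
$$
The inverse of $\lambda L+\kappa$ has norm $1/\kappa$ in the supremum norm. Away from boundary rows, $L\beta=O(1/n)$, which settles the torus. On a boundary row, $-\lambda L\beta=(\lambda/m)\partial_\nu\beta+O(\lambda/n)$.

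Put $\varrho=H_\lambda/(H_\lambda+1)$. At depth $t=0,1,\dots$ behind a boundary site $b$, consider the function
$$
(H_\lambda/m)\,\varrho^t\,\partial_\nu\beta(u_b).
$$
The identities $\lambda(2-\varrho-\varrho^{-1})+\kappa=0$ and $\{\lambda(1-\varrho)+\kappa\}H_\lambda=\lambda$ show that $\lambda L+\kappa$ maps it to the required source on that row. The error from tangential differences is $O(\lambda H_\lambda/m^3)=O(\lambda/n)$. The error at the opposite row is smaller than any power of $1/n$. Adding the two such functions proves the claim.

(c) By symmetry, the smallest minimizer has the same conditional law as $-f^0$. If the two minimizers differ, then $f^0-t\mathbf 1$ is a minimizer with no pinned site for small $t>0$. By (A.1), $f^0$ is then determined up to a constant by one of finitely many sign patterns. Since the data have densities, almost surely only one site is pinned in this event. Lemma 3, applied to two connected halves of $V$, bounds its probability by $Ce^{-cn/\lambda}$. Lemma 2 and Cauchy–Schwarz finish the proof. ∎

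**Lemma 6.** We have $\operatorname{Var}\hat f_b\ge c/r^2$, and $\operatorname{Var}(\sum_{b\in\text{row}}f_b^0)\ge cm/r$ for a boundary row. Moreover, with probability tending to one,
$$
\operatorname{MSE}(\lambda)\ge\frac{c}{\lambda\ell}\qquad\text{for all }\lambda\in\mathcal G\text{ with }\lambda\le n^{2/5}. \tag{A.8}
$$

*Proof.* The scores $\varsigma_i=-X_i(g'/g)(\varepsilon_i)$ are independent and centered, with bounded variance. Integration by parts and Lemma 1(b) give $\mathrm E(\hat f_b\varsigma_i)=\mathrm E\pi(b,i)$.

By (A.3), the sum of the scores within distance $Cr$ of $b$ has covariance at least $1/2$ with $\hat f_b$. Its variance is $O(r^2)$, so Cauchy–Schwarz proves the first bound. For the second, use the scores within distance $Cr$ of the row. Their sum has variance $O(mr)$ and covariance at least $m/2$ with the row sum.

It follows that $\mathrm E\operatorname{MSE}(\lambda)\ge c/r^2$. Resampling one observation changes $\sum_bv_b^2$ by $O(\ell^4)$ in $L^2$, by Lemmas 2 and 4. Thus $\operatorname{Var}\operatorname{MSE}(\lambda)\lesssim\ell^8/n$. Chebyshev's inequality and a union bound prove (A.8). ∎

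### Expansion of the cross-validation score

For $i\in B_k$, put $z_i=(T\beta)_i-\beta(u_i)$ and $w_i=(Tv^{(k)})_i$, where $v^{(k)}=\hat f^{(k)}-\beta$. Each held-out strip is independent of its training fit. Hence
$$
\operatorname{CV}(\lambda)-\operatorname{CV}_0=F_\lambda+Q_\lambda+W_\lambda, \tag{A.9}
$$
where
$$
F_\lambda=\frac1n\sum_i\Psi'(z_i)w_i,\qquad
Q_\lambda=\frac1n\sum_i\{\Psi(z_i+w_i)-\Psi(z_i)-\Psi'(z_i)w_i\},
$$
and $W_\lambda$ is a sum of $K$ conditionally centered terms. Put $S_\lambda=n^{-1}\sum_i\mathrm Ew_i^2$. Since $\Psi''$ is bounded and the check loss is Lipschitz,
$$
\mathrm E|Q_\lambda|\lesssim S_\lambda,\qquad
\|W_\lambda\|_2\lesssim\sqrt{S_\lambda/n}\le S_\lambda+1/n,\qquad
S_\lambda\lesssim\vartheta_\lambda. \tag{A.10}
$$
The last bound is Jensen's inequality with Lemma 5(a).

Summing over the $2K$ boundary rows, write
$$
F_\lambda=\frac1m\sum_{k}\sum_b\gamma_bv_b^{(k)},\qquad
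\gamma_b=\frac1m\sum_{i\in B_k}T_{ib}\Psi'(z_i).
$$
The matrix $T$ commutes with translations along the rows, so the $\gamma_b$ are bounded. They converge uniformly to a continuous function $\gamma$ on the $2K$ boundary circles. For the nearest-site rule this is a Riemann sum. For the harmonic rule, $\gamma_b$ is an average over depths of expectations under the walk's exit law, and the invariance principle applies.

By (2), $\int\gamma\,\partial_\nu\beta=a$. Lemma 5(b) and (A.6) therefore give a sequence $a_n\to a$, not depending on $\lambda$, with
$$
\mathrm EF_\lambda=a_n\frac{H_\lambda}m+O(\vartheta_\lambda),\qquad
\operatorname{Var}F_\lambda\lesssim\frac{\ell^7}{m\sqrt\lambda}. \tag{A.11}
$$

**Proof of Theorem 1.** On the torus, (A.6) and Lemma 5(b) give
$$
\mathrm E\operatorname{MSE}(\lambda)\lesssim\ell^5/\lambda+\vartheta_\lambda^2. \tag{A.12}
$$
Taking $\lambda\asymp n^{2/3}$ proves part 1.

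The grid has $O(\log n)$ points. By Markov's inequality, with probability tending to one, each random term in (A.10) and (A.11) is at most $\log^2n$ times its bound, simultaneously on $\mathcal G$. We have $(\lambda\ell/n)\log^2n=o(H_\lambda/m)$ uniformly, and
$$
\frac{\log^{11/2}n}{(m\sqrt\lambda)^{1/2}}\le\frac{\sqrt\lambda}{m\log n}+\frac{\log^{12}n}{\lambda}.
$$
On this event, uniformly on $\mathcal G$,
$$
\operatorname{CV}(\lambda)-\operatorname{CV}_0=\{a+o(1)\}\frac{H_\lambda}{m}+O\Big(\frac{\log^{12}n}{\lambda}\Big). \tag{A.13}
$$

At a grid point of order $n^{1/3}\log^8n$, the right side is $O(n^{-1/3}\log^4n)$. For $\lambda>n^{1/3}\log^9n$, the first term dominates the second and has size at least $cn^{-1/3}\log^{9/2}n$. If $a>0$, no such $\lambda$ is selected. If $a<0$, the score at $N$ is smaller than at every other such $\lambda$, because $H_\lambda\le H_N/\sqrt2$. The lower bound on the error follows from (A.8). ∎

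**Proof of Theorem 2.** Fix a small $\eta>0$ and consider $\lambda\le n^{1/3-\eta}$. Under the nearest-site rule,
$$
Q_\lambda=m^{-1}\sum_{k,b}\chi_b(v_b^{(k)}),
$$
where the deterministic functions $\chi_b$ are uniformly Lipschitz and satisfy $\chi_b(x)\ge c\min(x^2,|x|)$.

For $t\ge1$ and any $q$, Lemma 2 gives
$$
\mathrm Ev_b^2\le t\,\mathrm E\min(v_b^2,|v_b|)+C_qt^{-q}.
$$
Take $t=C\lambda^{\eta/2}$ with $q$ large, and use Lemma 6. This yields $\mathrm EQ_\lambda\ge c\lambda^{-1-\eta}$.

By (A.6), $\operatorname{Var}(F_\lambda+Q_\lambda)\lesssim\ell^7/(m\sqrt\lambda)$. Lemma 5(c) gives $|\mathrm EF_\lambda|\lesssim r/m$, and (A.10) gives $\|W_\lambda\|_2\lesssim1/m$. In the stated range, the standard deviation and these two quantities are smaller than $\lambda^{-1-\eta}$ by a power of $n$. So with probability tending to one, all these $\lambda$ satisfy
$$
\operatorname{CV}(\lambda)-\operatorname{CV}_0\ge c\lambda^{-1-\eta}\gg n^{-1/3}\log^4n .
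$$
By (A.13), none of them is selected. With Theorem 1, this proves the claim for $\hat\lambda$. The claim for the error follows from (A.8), (A.12), and Markov's inequality over the grid. ∎

**Proof of Theorem 3.**

*Step 1: a finer expansion.* Suppose $i\in B_k$ is at distance $t$ from the nearest boundary row. Separation of variables shows that its exit distribution on either row has Fourier coefficients bounded by $e^{-c|j|t/m}$ for $|j|\le m/2$. Parseval's identity gives $\sum_bT_{ib}^2\lesssim1/t$.

By (A.6), the covariance matrix of each row has bounded operator norm, so $\operatorname{Var}w_i\lesssim1/t$. Lemma 5(c) bounds the mean of $w_i$. Averaging over $i$ gives
$$
S_\lambda\lesssim\frac{\lambda\ell}n+\frac{\log m}m .
$$
Use Lemma 5(c) for $\lambda\le m^{3/4}$ and (A.11) for larger $\lambda$. Together they give
$$
\mathrm EF_\lambda=a_nH_\lambda/m+O(m^{-3/5}+\lambda\ell/n).
$$
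Put $Z_n(\lambda)=\sqrt m\,(F_\lambda-\mathrm EF_\lambda)$. The same Markov argument as before shows that, with probability tending to one and uniformly on $\mathcal G$,
$$
\operatorname{CV}(\lambda)-\operatorname{CV}_0=\{a+o(1)\}\frac{H_\lambda}m+\frac{Z_n(\lambda)+o(1)}{\sqrt m}. \tag{A.14}
$$
Moreover, (A.11) gives
$$
\sum_{\lambda\in\mathcal G,\ \lambda>\Lambda}\mathrm EZ_n(\lambda)^2\le C\Lambda^{-1/3}. \tag{A.15}
$$

*Step 2: the Gaussian limit.* Fix finitely many values of $\lambda$. By Lemma 5(a), replacing $v$ by $f^0$ changes $Z_n$ by $O(m^{-1/2})$ in $L^2$. For one boundary row, define
$$
\Gamma_n(\lambda,\lambda')=\frac1m\operatorname{Cov}\Big\{\sum_bf_b^0(\lambda),\sum_bf_b^0(\lambda')\Big\}.
$$
This array does not involve $\beta$. It is bounded by (A.6), and by symmetry it is the same for all $2K$ rows.

By (A.4) and (A.5), covariances within a row decay exponentially with distance. Covariances between different rows are exponentially small in $m$. This includes the two rows on opposite sides of one cut, since an observation used in both of their fits lies outside both adjacent strips. Continuity of $\gamma$ now gives
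$$
\operatorname{Cov}\{Z_n(\lambda),Z_n(\lambda')\}=\sigma^2\Gamma_n(\lambda,\lambda')+o(1),\qquad \sigma^2=\int\gamma^2 .
$$
Here $\sigma>0$ because $a\ne0$.

Replace each $f_b^0$ by its conditional expectation given the training observations within distance $D$. By Efron–Stein and (A.4), the $L^2$ error is $O(e^{-cD})$. The covariances of these errors along a row are bounded both by $Ce^{-cD}$ and by $Ce^{-c\,d(b,b')}$. So the resulting change in $Z_n$ tends to zero in $L^2$ as $D\to\infty$, uniformly in $n$.

The truncated row sums are independent across rows. Their terms are $2D$-dependent, with bounded moments of every order. The central limit theorem for finitely dependent arrays [18] applies. Since $H_\lambda/\sqrt m\to0$ for fixed $\lambda$, (A.14) proves part 3.

*Step 3: tightness.* Lemma 6 gives $\Gamma_n(\lambda,\lambda)\ge c/r$. By (A.6), the correlation between the coordinates $\lambda$ and $\lambda'$ is at most
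$$
C\ell^4\ell'^3\sqrt{rr'/\lambda'}
$$
in absolute value, where $r'$ corresponds to $\lambda'$. This tends to zero as $\lambda'\to\infty$ with $\lambda$ fixed.

Given $J$, we can therefore choose fixed grid values $\lambda_1,\dots,\lambda_J$ whose limiting correlations are at most $J^{-2}$ in absolute value. In any Gaussian limit, count the coordinates lying more than one standard deviation below zero. The count has mean $cJ$ and variance $O(J)$. Hence there is $\eta_J>0$ such that
$$
\liminf_n\Pr\Big\{\min_{j\le J}Z_n(\lambda_j)<-\eta_J\Big\}\ge1-C/J. \tag{A.16}
$$

By (A.15), we can choose $\Lambda$ so that $\max_{\lambda>\Lambda}|Z_n(\lambda)|\le\eta_J/2$ with probability at least $1-1/J$. The drift in (A.14) is positive for every $\lambda$, and it is $o(m^{-1/2})$ at each $\lambda_j$. On the intersection of these events, some $\lambda_j$ beats every $\lambda>\Lambda$. Thus $\liminf_n\Pr(\hat\lambda\le\Lambda)\ge1-C/J$. Since $J$ is arbitrary, $\hat\lambda=O_p(1)$, and (A.8) completes part 1.

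*Step 4: nondegeneracy.* Given the covariates, each $f_b^0(\lambda)$ is nondecreasing in the independent variables $\varepsilon_i/X_i$. By Harris's inequality [17], the conditional covariances are nonnegative. The conditional means are exponentially small by Lemma 5(c). So every limit $\Gamma$ has nonnegative entries, and its diagonal is positive.

There are $1+\log_2\Lambda$ grid values up to $\Lambda$. By Slepian's inequality [17], the corresponding limiting coordinates are all positive with probability at least $2^{-1-\log_2\Lambda}=1/(2\Lambda)$. If the $Z_n(\lambda)$ with $\lambda\le\Lambda$ are all positive and the event in (A.16) holds, then (A.14) forces $\hat\lambda>\Lambda$. Therefore
$$
\liminf_n\Pr(\hat\lambda>\Lambda)\ge1/(2\Lambda)-C/J .
$$
Letting $J\to\infty$ proves part 2. ∎

**Proof of Proposition 1.** Let $h=1/K$ be the strip width, and recall that $\Psi'(z)=\kappa z+O(z^2)$.

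Under the nearest-site rule, at distance $t\le h/2$ from the nearest edge we have $\mathcal T\beta-\beta=t\,\partial_\nu\beta+O(h^2)$. Each of the $2K$ edges contributes $(\kappa h^2/8)\int(\partial_1\beta)^2du_2+O(h^3)$. Summing gives the first formula.

Under the harmonic rule, let $t\in[-h/2,h/2]$ be the coordinate across a strip, and evaluate derivatives of $\beta$ on its center line. Taylor's formula and the maximum principle give
$$
\mathcal T\beta-\beta=\Big(\frac{h^2}4-t^2\Big)\Big(\frac{\nabla^2\beta}2+\frac{t\,\partial_1\nabla^2\beta}6\Big)+O(h^4),
$$
$$
\mathcal T(\partial_\nu\beta)=\frac{2t}h\,\partial_1\beta+\frac h2\,\partial_1^2\beta+O(h^2),
$$
where $\nabla^2$ is the Laplace operator. Integrating the product over $t$ yields
$$
h^4\Big(\frac{\nabla^2\beta\;\partial_1^2\beta}{24}+\frac{\partial_1\nabla^2\beta\;\partial_1\beta}{360}\Big)+O(h^5).
$$
Sum over the strips and integrate by parts on the torus. This gives
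$$
a=\kappa h^3\Big(\frac1{24}-\frac1{360}\Big)\int|\nabla\partial_1\beta|^2+O(h^4),
$$
which is the second formula. By periodicity, each leading integral vanishes only if $\partial_1\beta\equiv0$. ∎
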